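# An Area Law for Connectivity under a Fractional-Power Formation Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Qian, Sun and Pack proposed a fractional-power controller that steers unmanned aerial vehicles (UAVs) into a regular polygon around a mobile target, and reported that it preserves network connectivity. This paper determines, up to constant factors, how far that property extends. We use their limited-range, distance-weighted communication model, without speed or input limits. Let τ be the power parameter, with |τ| ≤ τ₀ < 1/2. Let A be the area initially covered by the communication disks, in units of the squared range. If the polygon fits well within range, the initial velocities are suitably matched and |τ|A is below a constant, then the network stays connected and reaches the formation, in finite time when τ < 0. The constant does not depend on the number of UAVs. Conversely, for all fixed gains and every τ ≠ 0 in this range, every sufficiently large team has an initial state of area O(1/|τ|) from which connectivity is lost. The velocities in that state match the target's exactly, and the network is connected by links shorter than any prescribed fraction of the range. The proofs use a bound on electrical flows in disk graphs that is independent of the number of nodes.

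## 1 Introduction

A team of UAVs that surrounds a moving target must keep exchanging information while it maneuvers. The target-centric controller of Kothari et al. [1], which builds on Ren's consensus algorithm [2], lets each UAV use the positions, velocities and accelerations of its neighbors. It requires a connected network. When the communication range is limited, connectivity depends on the motion that the controller itself produces.

Connectivity is commonly protected by potentials or edge weights designed for the purpose [3,4], or by feedback from the algebraic connectivity [5,6]. Recently, Purswani, Agarwal and Tiwari [7] gave sufficient conditions under which an unmodified finite-time protocol keeps its links. Their agents are of first order, and each knows its own tracking error. On the negative side, Tegling, Bamieh and Sandberg [8] showed that linear consensus on fixed graphs can lose stability as the network grows.

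Fractional powers are a standard route to finite-time convergence [9]. Dutta, Qian, Sun and Pack [10] inserted them into the controller of [1] through one parameter τ, with τ = 0 giving the linear law. They report that the controller preserves connectivity, and recommend τ < 0 for this purpose. Their convergence theorem, however, assumes connectivity at all times. The support for preservation is a special scalar solution and simulations with four UAVs.

The effect of the powers is governed by the total current, or ℓ₁ length, of unit electrical flows in the network. This quantity is studied in oblivious routing, where there are bounds in terms of expansion or mixing [11,12] and bounds on average over the edges [13]. Those bounds involve the number of nodes. We need a worst-case bound that does not, for disk graphs of arbitrarily uneven density.

This work shows that the largest initial area for which the controller of [10] guarantees connectivity, over all team sizes, has order 1/|τ|. Theorem 1 proves both connectivity and convergence below this scale, under explicit conditions on the polygon radius and the initial velocities. Theorem 2 constructs teams at this scale that lose their target. Under the radius condition, the linear law keeps those same teams connected.

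Section 2 describes the model. Section 3 treats the controller and proves Theorem 1. Section 4 gives the construction, and Section 5 concludes.

## 2 Problem Description

### 2.1 The network and its graph

Agent 0 is the target and agents $1,\dots,n$ are UAVs, with positions $p_i\in\mathbb R^2$. For any quantity attached to the agents, we write $p_{ij}=p_i-p_j$, and so on. Two agents are linked when they are within range $R$, and the link has weight

$$a_{ij}=\exp(-\sigma\|p_{ij}\|/R),\qquad \sigma\ge0 .$$

Otherwise $a_{ij}=0$. The weighted Laplacian is $\mathcal L$, and its second smallest eigenvalue $\lambda_2$ is the algebraic connectivity.

The *covered area* $A(p)$ is the area of the union of the disks of radius $R$ around the agents, divided by $R^2$. Thus $\pi\le A(p)\le\pi(n+1)$, and a given area can hold any number of UAVs.

### 2.2 Problem formulation

Each UAV is a unicycle, $\ddot p_i=M_iu_i$, where $M_i$ is invertible at nonzero speed. As in [10], speeds are assumed not to vanish. No other limit on speeds or inputs is imposed. The target follows any $C^2$ path.

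Put $P_0=0$ and $P_i=\delta(\cos\frac{2\pi i}{n},\sin\frac{2\pi i}{n})$ for $i\ge1$, and let $e_i=p_i-p_0-P_i$. The objective is to obtain $e_i\to0$ and $\dot e_i\to0$ while the graph stays connected.

## 3 Decentralized Formation Controller

Write $[x]^\alpha=\operatorname{sign}(x)|x|^\alpha$, applied to each coordinate. The controller of [10] is

$$M_iu_i=\frac{\sum_j a_{ij}\big(\ddot p_j-k_1[e_{ij}]^{\alpha_1}-k_2[\dot e_{ij}]^{\alpha_2}\big)}{\sum_j a_{ij}},\qquad \alpha_1=1+2\tau,\quad \alpha_2=\frac{1+2\tau}{1+\tau},\tag{1}$$

with $k_1,k_2>0$. Throughout, $|\tau|\le\tau_0$ for a fixed $\tau_0\in(0,1/2)$. Measuring length in units of $R$ and time in units of $R^{-\tau}$ leaves (1) and its gains unchanged, so we take $R=1$.

Define

$$y_i=\ddot e_i+k_2\dot e_i+k_1e_i,\qquad \rho(x,w)=k_1(x-[x]^{\alpha_1})+k_2(w-[w]^{\alpha_2}),$$

and let $\rho_{ij}=\rho(e_{ij},\dot e_{ij})$ be the *residual* of a link. Then $y_0=0$, and (1) becomes

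$$\sum_j a_{ij}(y_{ij}-\rho_{ij})=0 .\tag{2}$$

The terms are antisymmetric in $i,j$, so (2) also holds for $i=0$.

The weights jump at distance 1, so we specify the solution concept. A graph is *admissible* if it is connected, contains all pairs at distance less than 1, and contains no pair at distance greater than 1. For each admissible graph, (2) determines $\ddot e$. A *connected solution* has a locally absolutely continuous velocity, has an admissible graph at every time, and has $\ddot e$ almost everywhere in the convex hull of the values so determined.

On the open set where the pairs at distance less than 1 form a connected graph, this inclusion is upper semicontinuous with compact convex values. Solutions therefore exist there, and continue until they leave every compact subset [14]. Our bounds on $y$ are convex constraints, so it suffices to prove them for each admissible graph.

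Let $s$ solve $\ddot s+k_2\dot s+k_1s=0$ with $s(0)=1$ and $\dot s(0)=0$. Let $g=-\dot s/k_1$ be the impulse response, which satisfies $|g|\le k_1^{-1/2}$ and $|\dot g|\le1$. Variation of constants gives

$$p_{ij}(t)=s\,p_{ij}(0)+(1-s)P_{ij}+g\,\dot p_{ij}(0)+z_{ij},\qquad z_i(t)=\int_0^tg(t-t')\,y_i(t')\,dt' .\tag{3}$$

The overshoot $\mu=-\inf s$ is zero if $k_2^2\ge4k_1$, and equals $\exp\big(-\pi k_2/\sqrt{4k_1-k_2^2}\big)$ otherwise. The *radius condition* is

$$\eta:=\frac{1-\mu}{1+\mu}-2\delta>0 .\tag{4}$$

Under (4), call a pair *safe* if

$$\|p_{ij}(0)\|+\frac{2}{\eta\sqrt{k_1}}\|\dot p_{ij}(0)\|<1 .$$

When the initial velocities are equal, every pair strictly within range is safe.

**Theorem 1.** *Fix $k_1,k_2,\sigma,\delta,\tau_0$ satisfying (4), and fix $V\ge0$. There are $c,C>0$, depending only on these numbers, such that the following holds for every $n$ and every $|\tau|\le\tau_0$. Suppose that $\|\dot e_i(0)\|\le V$ for all $i$, that the safe pairs connect all $n+1$ agents, and that*

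$$|\tau|\,A(p(0))\le c .$$

*Then connected solutions exist, and each extends to $[0,\infty)$. Along each of them every safe pair stays linked, and $e_i,\dot e_i\to0$. If $\tau<0$, the errors vanish for $t\ge C/|\tau|$.*

Viewing the nonlinearity as a small residual is also the approach of [10]. The main task is to bound how much the network amplifies it. Three lemmas do this.

**Lemma 1.** *(a) If $U\ge2$ and $\|x\|,\|w\|\le U$, then $\|\rho(x,w)\|\le C|\tau|\,U^{1+2|\tau|}\ln U$, where $C$ depends only on $k_1,k_2,\tau_0$.*

*(b) The functions $\rho/|\tau|$, for $0<|\tau|\le\tau_0$, are equicontinuous on bounded sets.*

**Proof.** For scalar $x$ we have $x-[x]^\alpha=-\int_1^\alpha[x]^\beta\ln|x|\,d\beta$. Both exponents satisfy $|\alpha-1|\le2|\tau|$. The integrand is jointly continuous in $(x,\beta)$ for $\beta\ge1-2\tau_0$. Both claims follow. ∎

The next lemma removes the dependence on $n$. Cutting an electrical flow at levels of its potential, starting from a median, is an idea of Kelner and Maymounkov [11]. Here it is applied to cliques of unequal sizes.

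**Lemma 2.** *Let $f$ be a real function on the nodes of a graph. Give the link $ij$ the drop $|f_i-f_j|$, and say that it meets every level in the closed interval between $f_i$ and $f_j$. Suppose that the links meeting any one level have total drop at most $\kappa$. Then the links inside a clique have total drop at most $2\kappa$, and the links between two disjoint cliques have total drop at most $11\kappa$.*

**Proof.** Let $\nu_X$ be a median of $f$ on a clique $X$. A link $ij$ meeting $\nu_X$ has drop $|f_i-\nu_X|+|f_j-\nu_X|$. Every node of $X$ with $f_i\ne\nu_X$ lies on at least $|X|/2$ such links. Hence

$$|X|\sum_{i\in X}|f_i-\nu_X|\le2\kappa ,\tag{5}$$

and the triangle inequality gives the first claim.

Next let $X,Y$ be disjoint cliques of equal size. Suppose that a link from $i\in X$ to $j\in Y$ misses the level $(\nu_X+\nu_Y)/2$. Then one of the two medians is a nearest median to both $f_i$ and $f_j$, so

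$$|f_i-f_j|\le|f_i-\nu_X|+|f_j-\nu_Y| .$$

By (5), these links have total drop at most $4\kappa$. Including the links that meet the level gives $5\kappa$.

Finally let $|X|<|Y|$, and let $Y'$ consist of the $|X|$ nodes of $Y$ with values farthest from $\nu_Y$. The links between $X$ and $Y'$ contribute at most $5\kappa$. By (5), the values on $Y\setminus Y'$ are within $b=2\kappa/(|X||Y|)$ of $\nu_Y$. A link from $X$ to $Y\setminus Y'$ therefore meets one of the levels $\nu_Y\pm b$, or has drop at most $2b$. These links contribute at most $2\kappa+2b|X||Y|=6\kappa$. ∎

**Lemma 3.** *In an admissible graph, let $f$ be the potential of a unit current between two agents $k,l$, so that $\mathcal Lf=\mathbf 1_k-\mathbf 1_l$. Then, with an absolute constant $C$,*

$$\sum_{\text{links}}a_{ij}|f_{ij}|\le C(2+\sigma)^4A(p).\tag{6}$$

*Consequently, for any antisymmetric residuals, (2) implies*

$$\|y_{kl}\|\le C(2+\sigma)^4A(p)\max_{\text{links}}\|\rho_{ij}\| .\tag{7}$$

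**Proof.** Sum $\mathcal Lf$ over $\{f>\nu\}$ and over $\{f\ge\nu\}$. This shows that the links meeting any level $\nu$ carry total current at most 2.

Tile the plane by squares of diagonal $d=1/(2+\sigma)$. The agents in one square form a clique. At most $2A(p)/d^2$ squares are occupied, and each has links to $O(d^{-2})$ squares.

Take two squares, possibly equal, and let $w$ be the largest weight of a link joining them. All links among their agents have weight at least $w\exp(-2)$. Lemma 2 applies to this subgraph with $\kappa=2\exp(2)/w$. The links joining the two squares therefore carry current at most $22\exp(2)$. Summing over the pairs of squares proves (6).

By (2), $y_{kl}=\sum_if_i(\mathcal Ly)_i=\sum_{\text{links}}a_{ij}f_{ij}\rho_{ij}$, which gives (7). ∎

**Proof of Theorem 1.** Write $A=A(p(0))$ and take $c\le1$. The constants $C$ below depend only on the fixed parameters.

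*Step 1: deviation from the linear motion.* Consider a connected solution for as long as $\|z_i\|+\|\dot z_i\|\le1$ for all $i$.

In a tiling by squares of side $1/2$, at most $4A$ squares are initially occupied. Since the graph is connected, their centers can be joined by a tree of length at most $8A$. By (3), the positions relative to the target at time $t$ lie within distance $C$ of a copy of this tree scaled by $s(t)$. Hence

$$A(p(t))\le C(1+|s|A).$$

If $i,j$ are linked at time $t$, then (3) also gives $\|p_{ij}(0)\|\le C\min\{A,1/|s|\}$. Differentiating (3), we see that $\|e_{ij}\|$ and $\|\dot e_{ij}\|$ are at most

$$U=C\big(1+|\dot s|\min\{A,1/|s|\}\big).$$

Now $(1+|s|A)U\le CA$, and $U^{2|\tau|}\le C$ because $|\tau|\le1/A$. Lemma 1(a) and (7) yield

$$\|y_i(t)\|\le C|\tau|A\,\omega(t),\qquad \omega=1+\ln^+|\dot s/s| .$$

If $k_2^2\ge4k_1$, then $\omega$ is bounded. Otherwise it is periodic, is bounded near $t=0$, and has only logarithmic singularities. Since $g$ and $\dot g$ decay exponentially and $|g(t)|\le t$, in both cases

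$$\|z_i\|\le C|\tau|A\min\{t^2,1\}\le C|\tau|A\,(1-s),\qquad \|\dot z_i\|\le C|\tau|A .$$

For small $c$ we obtain

$$\|z_i\|+\|\dot z_i\|\le\tfrac12,\qquad \|z_{ij}\|\le\tfrac\eta2(1-s).\tag{8}$$

By continuity, (8) holds on the whole interval of existence.

*Step 2: connectivity.* Since $-\mu\le s\le1$, condition (4) gives $|s|+2\delta(1-s)\le1-\eta(1-s)$. For a safe pair, put $\xi=1-\|p_{ij}(0)\|\in(0,1]$. By (3) and (8),

$$\|p_{ij}(t)\|\le1-\xi|s|-\frac\eta2(1-s)+\frac{\|\dot p_{ij}(0)\|}{\sqrt{k_1}}\le1-\frac{\eta\xi}{2}+\frac{\|\dot p_{ij}(0)\|}{\sqrt{k_1}}<1 .$$

The safe pairs thus stay uniformly within range. The errors are bounded, so the solution extends to all times.

*Step 3: convergence.* By (3) and (8), all $\|e_i\|$ and $\|\dot e_i\|$ are at most 1 at a time $t_1=C(1+\ln A)$. Choose $K_0$ and $T_0$ so that linear motions from such data have position and velocity at most $K_0$ always, and at most $1/8$ at time $T_0$.

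Suppose that at some time $t$, for some $\lambda\in(0,1]$,

$$\|e_i\|\le\lambda,\qquad\|\dot e_i\|\le\lambda^{1+\tau}\qquad\text{for all }i.\tag{9}$$

The rescaled errors $\tilde e(t')=e(t+\lambda^{-\tau}t')/\lambda$ satisfy (2), with the weights of the actual configuration. While they and their derivatives are at most $K_0+1$, the actual covered area is at most $C$. By Lemma 1(a) and (7), they then differ from the linear motion by at most $C|\tau|$, in position and in velocity.

For small $c$ this difference is at most $1/8$. So the bound $K_0+1$ persists for all later times, and (9) holds with $\lambda/2$ at time $t+T_0\lambda^{-\tau}$. Iterating from $\lambda=1$ proves convergence. If $\tau<0$, the total time is $t_1+T_0/(1-2^\tau)\le C/|\tau|$. ∎

*Numerical example.* The simulations in [10] use $k_1=1$, $k_2=1.6$ and $\delta/R=1/3$. Then $\mu=\exp(-4\pi/3)\approx0.015$ and $\eta\approx0.30$, so (4) holds.

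## 4 Limits to the Connectivity

Theorem 1 puts no restriction on the area when $\tau=0$. For other values of $\tau$, the restriction has the right order.

**Theorem 2.** *Fix $k_1,k_2,\delta>0$, $\sigma\ge0$, $\tau_0\in(0,1/2)$ and $r_0\in(0,1)$. There is a constant $C$, depending only on these numbers, such that for every $0<|\tau|\le\tau_0$ and every $n\ge C/\tau^2$ there is an initial state with the following properties.*

1. *Every UAV has the velocity of the target.*
2. *The agents lie in a square of area $C/|\tau|$, and $A(p(0))\le C/|\tau|$.*
3. *The links of length at most $r_0$ connect all agents, and $\lambda_2\ge n|\tau|^3/C$.*
4. *No connected solution from this state exists on all of $[0,1]$.*

The UAVs will form a long folded chain whose two ends flank the target. The leftward and rightward steps of the chain have different lengths, so under a fractional power they contract at different relative rates. The differences add up along the chain and pull both ends away from the target.

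### 4.1 The initial state

Put $J=\lceil2/r_0\rceil$ and $N=2J-1$. Let $\ell$ be a multiple of 24, to be fixed below. Let $\Gamma$ be a Hamiltonian cycle of a $2h\times2h$ square grid with spacing $\ell$, turned so that at least half of its edges are horizontal. Its horizontal length is $2H$, where $h^2\ell\le H\le2h^2\ell$. Place the target at the midpoint $q_0$ of a horizontal edge, and orient $\Gamma$ leftward there.

Divide the vertical edges into steps of length $3/4$, the leftward edges into steps of length $d_-$, and the rightward edges into steps of length $d_+$. Choose $\{d_-,d_+\}=\{3/4,4/5\}$ in the order that makes

$$E:=k_1H\,(d_-^{2\tau}-d_+^{2\tau})>0 .$$

Call the division points $q_0,q_1,\dots,q_L$ *stations*. Thus $q_1$ is just left of the target and $q_L$ is just right of it. Stations that are not consecutive on $\Gamma$ are at least $3\sqrt2/4>1$ apart. The ratio $E/(|\tau|L)$ lies between two positive constants that depend only on $k_1$.

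Define $\psi_1=0$ and $\psi_{k+1}=\psi_k+\rho(q_{k+1}-q_k,0)$. A superscript $x$ denotes the horizontal coordinate. Around the whole cycle, the rightward steps contribute $k_1H(1-d_+^{2\tau})$ to the sum of $\rho^x$. The leftward steps contribute $-k_1H(1-d_-^{2\tau})$. Omitting the two steps at $q_0$ and using Lemma 1(a), we get

$$\psi_L^x=E+O(|\tau|),\qquad \|\psi_k-\psi_l\|\le BE/3,\tag{10}$$

where $B\ge1$ does not depend on $\ell$, $h$ or $\tau$. Now fix

$$\gamma=\frac{\exp(-\sigma)}5,\quad \theta=\frac1{\sqrt{10B}},\quad \Theta=\theta+\frac{N+2}{\gamma\theta},\quad K=2B\Theta^2,\quad \ell\ge10(K+N+2).$$

For a large constant $E_0$, take the least $h$ with $E\ge E_0$. Then $E\le8E_0$. From here on, $O(\cdot)$ and $o(\cdot)$ refer to $E_0\to\infty$ with the constants above fixed. They are uniform in $\tau$, $n$, time and the agents. Put $\varepsilon=E^{-1/4}$ and $T=\Theta/\sqrt E$.

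Place $J-1$ equally spaced UAVs, called *relays*, inside each step. Divide the remaining UAVs into *clusters* $S_1,\dots,S_L$ of size $m$ or $m+1$, and place $S_k$ anywhere within distance $\varepsilon$ of $q_k$. If $n\ge C/\tau^2$ with $C$ large, then

$$m\ge E^4/|\tau| .\tag{11}$$

Number the cluster members consecutively along $\Gamma$, and number the relays last. Then $P_{ij}=O(1/L)=o(1)$ for members of equal or consecutive clusters. Give every UAV the velocity of the target.

The target and the relays on its two steps are the $N$ *gap agents*. All others are *chain agents*. A chain agent has *index* $k$ if it belongs to $S_k$ or lies on the step from $q_k$ to $q_{k+1}$. Agents outside the clusters are *light*. Finally, fix one member of $S_1$ and one of $S_L$, and denote them by the subscripts $-$ and $+$.

### 4.2 Proof of Theorem 2

Properties 1 and 2 and the first part of property 3 hold by construction.

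For $\lambda_2$, take any $f$, put $D=f^{\mathsf T}\mathcal Lf$, and let $\bar f_k$ be the mean of $f$ on $S_k$. Each agent $i$ is initially within range of an entire cluster $S_{k(i)}$. Cauchy–Schwarz gives

$$\sum_i(f_i-\bar f_{k(i)})^2=O(D/m),\qquad(\bar f_k-\bar f_1)^2=O(LD/m^2).$$

Hence $\sum_i(f_i-\bar f_1)^2=O(L^3D/n)$. This proves property 3 once $E_0$ is fixed.

For property 4, suppose that a connected solution exists on $[0,T]\subset[0,1]$. On this interval $s=1-o(1)$, $\dot s=o(1)$ and $g(t)=(1-o(1))t$. Consider the longest initial interval on which the following hold:

- **(H1)** $\|z_i\|\le K$ and $\|\dot z_i\|\le K\sqrt E$ for every agent.
- **(H2)** $\|z_{ij}\|\le\varepsilon$ for chain agents whose indices differ by at most one. If both are cluster members, also $\|\dot z_{ij}\|\le\varepsilon$.
- **(H3)** $z_+^x-z_-^x\ge-\varepsilon$.

Steps 1–4 show that this interval is all of $[0,T]$.

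*Step 1: the links.* By (3) and (H1), two linked agents start at most $2K+2$ apart. Nonadjacent grid edges of $\Gamma$ are at least $\ell$ apart. So the places of the two agents on $\Gamma$ are joined by an arc of length at most $\sqrt2(2K+3)$.

Suppose that both are chain agents. If the arc contained $q_0$, it would be horizontal, and (H2) and (H3) would keep the agents $3/2-o(1)$ apart. So the arc misses $q_0$, their indices differ by $O(1)$, and (H2) gives $p_{ij}=p_{ij}(0)+o(1)$. The last estimate also holds for every pair covered by (H2). We conclude that:

- two cluster members are linked exactly when their indices differ by at most one;
- a chain relay of index $k$ is linked to all of $S_k$;
- a chain agent linked to a gap agent has index within $O(1)$ of $1$ or $L$;
- every agent has $O(m)$ neighbors, of which $O(1)$ are light.

On every link, $e_{ij}=O(1)$ and $\dot e_{ij}=O(\sqrt E)$. Since $\alpha_2\le4/3$,

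$$\rho_{ij}=O(E^{2/3}).\tag{12}$$

Lemma 1(a) also gives $\rho_{ij}=O(|\tau|E^{3/2})$. The covered area is $O(L)$, so (7) gives $y_i=O(E^3)$. By (11), any single term of (2) is therefore $o(m|\tau|)$.

On a link from $i\in S_k$ to $j\in S_l$, we have $e_{ij}=q_k-q_l+o(1)$ and $\dot e_{ij}=o(1)$. Lemma 1(b) gives

$$\rho_{ij}=\psi_k-\psi_l+o(|\tau|).\tag{13}$$

*Step 2: the clusters.* Put $\chi_i=y_i-\psi_k$ for $i\in S_k$. Let $\Omega$ be the largest value of $\|\chi_{ii'}\|$ with $i,i'$ in the same cluster.

Sum (2) over the chain agents of index at most $k$, where $k<L$. The internal links cancel. What remains are the links from $S_k$ to $S_{k+1}$ and $O(m)$ links with a light end. By (13), a weighted mean of $\chi_{ij}$ over $S_k\times S_{k+1}$ is $o(|\tau|)$. Hence $\|\chi_{ij}\|\le2\Omega+o(|\tau|)$ on every link between cluster members.

For $i\in S_k$, its weight to a linked $j\in S_l$ is $w_j+o(1)$, where $w_j=\exp(-\sigma\|q_k-q_l\|)$ does not depend on $i$. With $S_0=S_{L+1}=\emptyset$, equation (2) at $i$ becomes

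$$\sum_{j\in S_{k-1}\cup S_k\cup S_{k+1}}w_j(\chi_i-\chi_j)=o(m)\,(\Omega+|\tau|).$$

Subtract the same equation for another $i'\in S_k$, and use $\sum_jw_j\ge m$. This gives $\Omega=o(1)(\Omega+|\tau|)$, so $\Omega=o(|\tau|)$. Adding along the chain,

$$y_{ij}=\psi_k-\psi_l+o(|\tau|)\,(1+|k-l|)\qquad(i\in S_k,\ j\in S_l).\tag{14}$$

In particular, by (10),

$$y_+^x-y_-^x=E+o(E).\tag{15}$$

*Step 3: the light agents.* A chain relay has total weight at least $m\exp(-\sigma)$ on cluster members. All of them have indices within $O(1)$ of its own. By (2), (12) and (14), its value of $y$ is within $O(E^{2/3})$ of the values on its own cluster.

For the gap agents, consider one coordinate of $y$. Their chain neighbors all have values at most $b=\max\{y_-,y_+\}+O(E^{2/3})$. Suppose that some gap agents have values above a level $b'\ge b$, and sum (2) over them. The graph is connected, so some link leaving this set has $y_{ij}\le\rho_{ij}$. By (12), one of these agents has value at most $b'+O(E^{2/3})$.

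Raising the level in this way at most $N$ times exhausts the gap agents. The same argument applies from below. So each coordinate of $y$ at a gap agent lies between those of $y_-$ and $y_+$, up to $o(E)$.

The target is a gap agent and $y_0=0$. Together with (10), (14) and (15), this gives

$$\|y_i\|\le BE\ \text{ for all }i,\qquad y_+^x\ge-o(E),\qquad y_-^x\le o(E).\tag{16}$$

*Step 4: the bounds persist.* Insert these estimates in (3). By (16),

$$\|z_i\|\le BEt^2/2\le K/4,\qquad\|\dot z_i\|\le BEt\le K\sqrt E/2 .$$

For the pairs in (H2), $y_{ij}=O(E^{2/3})$, so $z_{ij}=O(E^{-1/3})=o(\varepsilon)$. If both are cluster members, then $y_{ij}=O(1)$, so $\dot z_{ij}=O(E^{-1/2})=o(\varepsilon)$. Finally, (15) gives $z_+^x-z_-^x\ge0$. For large $E_0$, all of (H1)–(H3) hold strictly. By continuity they hold on $[0,T]$.

*Step 5: the target is lost.* For $t\le\theta/\sqrt E$ we have $\|z_i\|\le1/20$. During this time the target is linked to all of $S_1$ and $S_L$, and to no other cluster member. Its equation (2) reads

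$$W_-y_-^x+W_+y_+^x=o(mE),\qquad m\exp(-\sigma)\le W_\pm\le2m,$$

where $W_\pm$ are its total weights on these two clusters. With (15), this gives $y_+^x\ge\gamma E$ and $y_-^x\le-\gamma E$. Using (16) for the rest of $[0,T]$, we obtain

$$\pm z_\pm^x(T)\ge\gamma\theta(\Theta-\theta)-o(1)=N+2-o(1).$$

A chain agent that starts within $K+N+2$ of the target belongs to the target's grid edge. By (H2), it moves outward with the end of the chain on its side. At time $T$ it is therefore more than $N+1$ from the target. By (3) and (H1), so is every other chain agent.

In a connected graph, however, the target reaches some chain agent through at most $N$ links, because there are only $N$ gap agents. This is a contradiction. ∎

### 4.3 Discussion

Fix parameters satisfying (4). Consider initial states, for any $n$, in which all velocities are equal and the pairs strictly within range connect all agents. Let $A^*(\tau)$ be the supremum of the numbers $A$ such that every connected solution from every such state of covered area at most $A$ extends to all times. Theorems 1 and 2 give

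$$A^*(0)=\infty,\qquad \frac{c}{|\tau|}\le A^*(\tau)\le\frac{C}{|\tau|}\quad(0<|\tau|\le\tau_0),$$

where the lower bound is vacuous if $c/|\tau|<\pi$. The example fits in a square of area $C/|\tau|$, so for small $|\tau|$ the critical initial diameter has order $R/\sqrt{|\tau|}$.

The order is the same for both signs of $\tau$. It cannot be improved by another fixed choice of gains, by a fixed margin in the initial link lengths, or by requiring a large initial algebraic connectivity. The failure is not a blow-up, since Steps 1–4 keep the errors bounded until connectivity is lost.

Theorem 2 shows that connectivity preservation, as reported in [10], does not hold in general. It does not contradict the convergence theorem of [10], which assumes connectivity, or the four-UAV simulations there. Our constants are not optimized and do not certify the values of $\tau$ used in those simulations.

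Since $A\le\pi(n+1)$, a failure from the initial states considered here needs a team size of order at least $1/|\tau|$. The construction uses order $1/\tau^2$. The smallest failing team, and the effect of speed and input limits, remain open.

## 5 Conclusion

For the controller of [10], with a polygon satisfying (4), matched initial velocities and no saturation, the worst-case guarantee of connectivity is set by the product of $|\tau|$ and the covered area. Below a constant, teams of every size stay connected and reach the formation, in finite time for negative $\tau$. Above a larger constant, some large teams lose the target from states that the linear controller handles safely.
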